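\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon_n}
\title{\textbf{Total variation expansions for maxima of dynamic normal copulas with predictable correlations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~We expand, in total variation, the law of the normalized maxima of $n$ observations from normal copulas whose correlations may depend on time and on the past. Correlations are unrestricted in dimension two, and satisfy a scale-free nondegeneracy condition in higher fixed dimensions. There are explicit corrections of orders $\log\log n/\log n$ and $1/\log n$. The remainder is $O((\log\log n/\log n)^2)$ plus a term measuring how far the empirical distribution of the rescaled correlations is from a chosen deterministic law. For deterministic bivariate models we find exactly when the known second-order expansion holds, and we determine the optimal ranges of the expansions near independence and near complete dependence.
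\end{quote}

\section{Introduction}\label{sec1}

Let $U_{n1},\dots,U_{nn}$ be random vectors in $(0,1)^d$, $d\ge2$, thought of as observations transformed by their continuous marginal distribution functions. The normal copula with correlation matrix $R$ is the law of $(\Phi(X_1),\dots,\Phi(X_d))$, where $X\sim N(0,R)$ and $\Phi$ is the standard normal distribution function. We study the normalized maxima through
\[
G_n(y)=\P\Big(n\big(\max_{1\le i\le n}U_{ni}-\one\big)\le -y\Big),\qquad y\in(0,\infty)^d .
\]
Here $\one=(1,\dots,1)^\top$, maxima and inequalities are componentwise, and the sign is chosen to make the arguments positive.

Under a fixed correlation $\rho<1$, bivariate normal maxima are asymptotically independent (Sibuya (1960)). H\"usler and Reiss (1989) obtained dependent limits by letting $(1-\rho)\log n$ converge, and Frick and Reiss (2013) studied the copula version and its convergence rate. Liao et al.\ (2016) took independent bivariate observations with correlations
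\begin{equation}\label{profile}
\rho_{ni}=1-m(i/n)/\log n .
\end{equation}
For positive continuous $m$ they proved that $G_n(x,y)\to G(x,y)=\exp(-\int_0^1\ell(x,y;m(s))\,ds)$, where
\[
\ell(x,y;m)=x\Phi\Big(\sqrt m+\frac{\log(x/y)}{2\sqrt m}\Big)+y\Phi\Big(\sqrt m+\frac{\log(y/x)}{2\sqrt m}\Big),\qquad \ell(x,y;0)=\max(x,y).
\]
For independent Gaussian vectors, Engelke et al.\ (2015) showed that such limits are governed by the empirical measure of the rescaled correlations. We adopt their point of view.

Under linear normalization, expansions and rates for bivariate distribution functions are given by Hashorva et al.\ (2016) and Liao and Peng (2014, 2015). The work closest to ours is Wang et al.\ (2017). Their main theorem says that if $m$ in \eqref{profile} is continuous and monotone, then for fixed $x,y>0$
\begin{equation}\label{WLP}
\frac{\log n}{\log\log n}\big[G_n(x,y)-G(x,y)\big]\to\frac12\,G(x,y)\int_0^1\psi_{m(s)}(x,y)\,ds,
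\end{equation}
where $\psi_0=0$ and
\begin{equation}\label{psi}
\psi_m(x,y)=m\,\partial_m\ell(x,y;m)=\sqrt{\frac{mxy}{2\pi}}\exp\Big(-\frac m2-\frac{\log^2(x/y)}{8m}\Big).
\end{equation}
They also treat $m\to\infty$ with $m=o(\log\log n)$, and $m\to0$ with $m\log\log n\to\infty$. Total variation results for multivariate maxima, such as those of de Haan and Peng (1997) and Falk et al.\ (2020), concern independent observations from one fixed law. In the dynamic models of econometrics, however, the correlation is a function of past data; see Engle (2002) and Patton (2006).

Our purpose is to prove an expansion that allows such dependence. Theorem \ref{th1} goes beyond \eqref{WLP} in four respects. It holds in total variation, so it applies to all events determined by the maxima. It allows predictable correlations, which enter the bound only through their empirical measure. It gives the next term and a uniform remainder. Finally, it holds in every dimension, under a nondegeneracy condition that is void for $d=2$.

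The other results are bivariate. Theorem \ref{th2} gives a necessary and sufficient condition for \eqref{WLP} among Riemann integrable $m$, and the critical modulus of continuity. Theorem \ref{th3} shows that a single data-driven change of correlation can give faster uniform convergence to a H\"usler--Reiss law than any deterministic choice. For deterministic correlations, Theorems \ref{th4} and \ref{th5} extend the two boundary expansions to the optimal ranges $m=o(\sqrt{\log n})$ and $m\gg\log\log n/\log n$, and correct the constants in the second.

Section \ref{sec2} contains the statements and examples, and Section \ref{sec3} the proofs.

\section{Main Results}\label{sec2}

Throughout, $n\ge3$ and
\[
L=\log n,\qquad \eps=\frac{\log(4\pi L)}{2L}\sim\frac{\log\log n}{2\log n}.
\]
We write $|u|$ for the Euclidean norm of a vector and $|M|$ for the largest absolute entry of a matrix. Fix $\kappa\in(0,1]$. Let $\M$ be the convex cone of symmetric $d\times d$ matrices $M=(m_{jk})$ with zero diagonal such that
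\begin{equation}\label{fat}
-u^\top Mu\ge\kappa|M||u|^2\qquad\text{for all }u\perp\one .
\end{equation}
Then $m_{jk}\ge\kappa|M|$ for $j\ne k$, but the size of $M$ is not restricted. For $d=2$ we identify $M$ with $m=m_{12}$, and $\M=[0,\infty)$ for every $\kappa$.

We call $(U_{ni})$ a \emph{predictable array} if it is adapted to a filtration $\F_{n0}\subset\dots\subset\F_{nn}$ and, given $\F_{n,i-1}$, the vector $U_{ni}$ follows the normal copula with correlation matrix
\[
\one\one^\top-M_{ni}/L,\qquad\text{where $M_{ni}\in\M$ is $\F_{n,i-1}$-measurable.}
\]
For $d=2$ this allows any predictable correlations in $[-1,1]$. The array is \emph{deterministic} if the $M_{ni}$ are nonrandom, in which case the observations are independent.

Let $\mu_n=n^{-1}\sum_i\delta_{M_{ni}}$, and let $\mu$ be a nonrandom probability measure on $\M$. Put $\varrho(M,M')=|M-M'|/\max(|M|,|M'|)$, with $0/0=0$. Let $W(\mu_n,\mu)$ be the infimum of the integral of $\varrho$ over all couplings of $\mu_n$ and $\mu$, and define
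\[
\eta_n(\mu)=\inf_{\eta>0}\big\{\eta+\P(W(\mu_n,\mu)\ge\eta)\big\}.
\]

We now describe the terms of the expansion. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. For $M\in\M\setminus\{0\}$ the matrix $\Sigma=-2\Pi M\Pi$ is positive definite on $\one^\perp$. Denote its determinant on that space by $\det\Sigma$ and its pseudoinverse by $\Theta$. Set
\begin{gather*}
p=(\one+2\Theta M\one)/d,\qquad r=2p^\top Mp,\qquad c_M=\big((2\pi)^{d-1}d\det\Sigma\big)^{-1/2},\\
\lambda_M(t)=c_M\exp\big(-\tfrac12t^\top\Theta t+p^\top t-\tfrac r2\big),\qquad t\in\mathbb R^d .
\end{gather*}
We always identify $x\in(0,\infty)^d$ with $t=(\log x_j)_j$. The measure $\Lambda_M=\lambda_M(t)\,dt$ is the H\"usler--Reiss exponent measure in its precision matrix form; compare Hentschel et al.\ (2025). Let $\Lambda_0$ be the image of Lebesgue measure on $(0,\infty)$ under $a\mapsto a\one$. With $g=(t_j^2/2-t_j)_j$, define the polynomials
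\begin{align*}
\alpha_M(t)&=\tfrac12\big(d-1+r-t^\top\Theta t\big),\\
\beta_M(t)&=1+\tfrac r2-\tfrac12(p^\top t-r)^2+\sum_{j=1}^d(t_j-1)+g^\top(p-\Theta t).
\end{align*}
Put $\Lambda^{(0)}_M=\Lambda_M$, $\Lambda_M^{(1)}=\alpha_M\Lambda_M$ and $\Lambda_M^{(2)}=\beta_M\Lambda_M$, where $\alpha_0=\beta_0=0$. A subscript $\mu$ denotes the mixture of these measures over $\mu(dM)$. For a signed measure $\sigma$ write
\[
\widehat\sigma(y)=\int\big(\#\{j:x_j<y_j\}-1\big)_+\,\sigma(dx),
\]
and define
\[
G_\mu(y)=\exp\big(-\Lambda_\mu\{x:x\not\ge y\}\big),\qquad A_\mu=\widehat{\Lambda}^{(1)}_\mu,\qquad B_\mu=\widehat{\Lambda}^{(2)}_\mu .
\]
These integrals converge by Lemma \ref{le1}. Finally, if $F(y)=\sigma\{x:x\ge y\}$ for a finite signed measure $\sigma$ on $(0,\infty)^d$, then $\|F\|$ denotes the total variation norm of $\sigma$. In particular $\sup|F|\le\|F\|$.

\begin{theorem}\label{th1}
There is a constant $C=C(d,\kappa)$ such that, for every predictable array and every probability measure $\mu$ on $\M$,
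\begin{equation}\label{main}
\Big\|G_n-G_\mu\Big(1+\eps A_\mu+\frac{B_\mu}{2\log n}\Big)\Big\|\le C\big(\eps^2+\eta_n(\mu)\big),
\end{equation}
and $\|G_\mu A_\mu\|+\|G_\mu B_\mu\|\le C$. For $d=2$ the constant is absolute, $G_\mu(x,y)=\exp(-\int\ell(x,y;m)\mu(dm))$, and
\begin{equation}\label{AB}
A_\mu(x,y)=\int\psi_m(x,y)\,\mu(dm),\qquad B_\mu(x,y)=\int\big(\log(xy)-m-2\big)\psi_m(x,y)\,\mu(dm).
\end{equation}
\end{theorem}

The measure $\mu$ may depend on $n$. For a deterministic array the choice $\mu=\mu_n$ gives $\eta_n(\mu)=0$, so the remainder is $O(\eps^2)$ however irregular the correlations are.

\begin{example}
Let $d=2$, and let $f:(0,1)^k\to[a,a']\subset(0,\infty)$ be measurable. For $i>k$ let $m_{ni}$ be the value of $f$ at the first coordinates of the preceding $k$ observations, and let $m_{ni}=a$ for $i\le k$. Take for $\mu$ the law of $f$ under Lebesgue measure. The first coordinates are independent and uniform, so $(m_{ni})_i$ is $k$-dependent and
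\[
\E W(\mu_n,\mu)\le a^{-1}\int_a^{a'}\E\big|\mu_n[a,u]-\mu[a,u]\big|\,du=O(n^{-1/2}).
\]
Hence $\eta_n(\mu)=O(n^{-1/4})$, and \eqref{main} holds for these serially dependent observations with remainder $O(\eps^2)$.
\end{example}

\begin{example}
For $d\ge3$ the dependence of $C$ on $\kappa$ cannot be removed. Take $d=3$ and independent observations from the copula of $X_j=N_1\cos\frac{j-2}{\sqrt L}+N_2\sin\frac{j-2}{\sqrt L}$, where $N_1,N_2$ are independent standard normal. Three points on a circle are affinely independent, so the matrix $M$ satisfies \eqref{fat} with some $\kappa_n>0$. The approximation in \eqref{main} with $\mu=\delta_M$ is absolutely continuous, by \eqref{ident} below. Let $b=\Phi^{-1}(1-1/n)$. For large $n$, the event $\{N_1\ge b+3/b,\ |N_2|\le1\}$ has probability at least $c/n$, for some $c>0$, and forces $\min_jX_j>b$. So with probability at least $c(1-3/n)^{n-1}$ one observation supplies all three maxima, which then lie on a nonrandom surface. Thus the left side of \eqref{main} does not tend to zero.
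\end{example}

We next return to \eqref{profile} and determine what can replace monotonicity.

\begin{theorem}\label{th2}
Let $d=2$, and let \eqref{profile} hold for large $n$ with a Riemann integrable $m:[0,1]\to[0,\infty)$. Put $\omega(h)=\sup_{|s-s'|\le h}|m(s)-m(s')|$ and $\omega_0(h)=\log\log(1/h)/\log(1/h)$.
\begin{itemize}
\item[(i)] Relation \eqref{WLP} holds at $(x,y)$ if and only if
\[
\Delta_n(x,y):=\int_0^1\ell(x,y;m(s))\,ds-\frac1n\sum_{i=1}^n\ell(x,y;m(i/n))=o(\eps).
\]
This is the case whenever $m$ has bounded variation.
\item[(ii)] Suppose that $\inf m>0$, and that $m$ has bounded variation or $\omega(h)=o(\omega_0(h))$ as $h\to0$. Then \eqref{WLP} holds in the norm $\|\cdot\|$.
\item[(iii)] There is a continuous $m:[0,1]\to[1,3]$ with $\omega(h)=O(\omega_0(h))$ for which \eqref{WLP} fails at every $(x,y)$.
\end{itemize}
\end{theorem}

The first correction in \eqref{main} can be removed by rescaling the $m_{ni}$. The second one limits the rate of deterministic arrays, but not that of predictable ones.

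\begin{theorem}\label{th3}
Let $d=2$, fix $m\in(0,\infty)$, and let $G=\exp(-\ell(\cdot\,;m))$.
\begin{itemize}
\item[(i)] Every deterministic array satisfies $\liminf_{n}(\log n)\sup|G_n-G|>0$, and some deterministic array has $\sup|G_n-G|=O(1/\log n)$.
\item[(ii)] There is a predictable array, whose correlation changes at most once in each row, with $\sup|G_n-G|=o(1/\log n)$.
\end{itemize}
\end{theorem}

In the two boundary cases the distance to the limit may be much smaller than $\eps^2$, so we give expansions with a relative error.

\begin{theorem}\label{th4}
Consider a deterministic bivariate array with $\min_im_{ni}\to\infty$, and put $\gamma_n=n^{-1}\sum_im_{ni}^{-1/2}e^{-m_{ni}/2}$. Assume that $\log(1/\gamma_n)=o(\sqrt{\log n})$, which holds if $\max_im_{ni}=o(\sqrt{\log n})$. Then for fixed $x,y>0$,
\[
\lim_{n\to\infty}\gamma_n^{-1}\big[G_n(x,y)-e^{-x-y}\big]=\sqrt{2xy/\pi}\;e^{-x-y}.
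\]
If instead $m_{ni}=c\sqrt{\log n}$ with $c>0$, the limit is multiplied by $e^{-c^2/4}$.
\end{theorem}

\begin{theorem}\label{th5}
Consider a deterministic bivariate array with $\max_im_{ni}\to0$. Fix $x,y>0$ and put $w=\log(x/y)$.
\begin{itemize}
\item[(i)] Let $x\neq y$ and $\gamma_n=n^{-1}\sum_im_{ni}^{3/2}e^{-w^2/(8m_{ni})}$, where terms with $m_{ni}=0$ are zero. Assume that $\log(1/\gamma_n)=o(\log n/\log\log n)$, which holds if $\min_im_{ni}/\eps\to\infty$. Then
\[
\lim_{n\to\infty}\gamma_n^{-1}\big[G_n(x,y)-e^{-\max(x,y)}\big]=-\frac{8\sqrt{xy}}{\sqrt{2\pi}\,w^2}\,e^{-\max(x,y)}.
\]
If instead $m_{ni}=c\log\log n/\log n$ with $c>0$, the limit is multiplied by $e^{-w^2/(16c)}$.
\item[(ii)] Without further assumptions,
\[
G_n(x,x)-e^{-x}\sim-e^{-x}\Big(x\sqrt{\frac2\pi}\,\frac1n\sum_{i=1}^n\sqrt{m_{ni}}+\frac{x^2}{2n}\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
(i) Let $d=2$, let $\mu\ne\delta_0$ be fixed, and suppose that $\eta_n(\mu)=o(\eps)$. Theorem \ref{th1} gives the exact total variation rate $\|G_n-G_\mu\|\sim\frac12\|G_\mu A_\mu\|\log\log n/\log n$, with a positive constant.

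(ii) The constants in Theorem \ref{th5} differ from those in Theorem 2.3 of the arXiv version of Wang et al.\ (2017). There $|w|$ appears in place of $w^2$ in the denominator. The limit given there for $x=y$ is positive, which is ruled out by $G_n(x,x)\le(1-x/n)^n<e^{-x}$.
\end{remark}

\section{Proofs}\label{sec3}

To prove Theorem \ref{th1} we first expand the law of one observation on the sets
\[
D_K=\{x\in(0,\infty)^d:\ x_j\le K\text{ for at least two indices }j\}.
\]
Only these sets matter, because the margins do not depend on the correlations. This is what makes the estimates uniform in $|M|$. We then pass to the maxima by a martingale identity, read in a convolution algebra. The use of such algebras in Poisson approximation goes back to Le Cam (1960), and total variation bounds in terms of compensators appear in Brown (1983).

Until the end of the proof of Theorem \ref{th1}, constants and the meaning of ``large $n$'' depend only on $d$ and $\kappa$. Write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$.

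Let $M\in\M\setminus\{0\}$. By \eqref{fat}, the eigenvalues of $\Sigma$ on $\one^\perp$ lie in $[2\kappa|M|,2d|M|]$. Therefore
\begin{equation}\label{size}
|u^\top\Theta v|\le C|\Pi u||\Pi v|/|M|,\qquad|p|\le C,\qquad|r|\le C|M|.
\end{equation}
From $\Sigma\Theta=\Pi$ we get $\Pi Mp=0$. Since $\one^\top p=1$, it follows that $2Mp=r\one$ and $2\Theta Me_j=p-e_j$, where $e_j$ is the $j$th unit vector. Hence
\begin{equation}\label{cond}
\lambda_M(t)=e^{t_j}\,c_M\exp\big(-\tfrac12(t-2Me_j)^\top\Theta(t-2Me_j)\big).
\end{equation}
So $\Lambda_M$ is the product of Lebesgue measure for $x_j$ and a Gaussian law for $t-t_j\one$, under which $t_l-t_j\sim N(2m_{jl},4m_{jl})$. Also $\Lambda_M(aD)=a\Lambda_M(D)$ for $a>0$ and Borel sets $D$, and the same is true of $\Lambda_0$. Put
\[
T=T_M(t)=1+|M|+|t|+|\Pi t|/\sqrt{|M|}.
\]
As $|\Pi g|\le CT|\Pi t|$, \eqref{size} gives $|\alpha_M|+|\beta_M|\le CT^3$.

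\begin{lemma}\label{le1}
Let $K\ge1$. For $M\in\M\setminus\{0\}$ and integers $k\ge0$,
\begin{equation}\label{mom}
\int_{D_K}T^k\,d\Lambda_M\le C_kK^2 .
\end{equation}
For all $M,M'\in\M$ and $k=0,1,2$,
\begin{equation}\label{lip}
|\Lambda^{(k)}_M|(D_K)\le CK^2,\qquad|\Lambda^{(k)}_M-\Lambda^{(k)}_{M'}|(D_K)\le CK^2\varrho(M,M').
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le1}]
The set $D_K$ is covered by the sets $\{x_l\le x_j\le K\}$, $l\ne j$. Under the Gaussian law in \eqref{cond}, the event $\{t_l\le t_j\}$ has probability $\bar\Phi(\sqrt{m_{jl}})\le e^{-\kappa|M|/2}$. For fixed $t_j$, the mean of $T^{2k}$ is at most $C_k(1+|t_j|)^{2k}(1+|M|)^{2k}$. By the Cauchy--Schwarz inequality, the integral in \eqref{mom} is at most
\[
C_k(1+|M|)^ke^{-\kappa|M|/4}\int_0^K(1+|\log x|)^k\,dx\le C_kK^2 .
\]
This also gives the first bound in \eqref{lip}, and hence the second when $\varrho=\varrho(M,M')\ge1/2$.

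If $0<\varrho<1/2$, the matrices $N=(1-\theta)M+\theta M'$, $0\le\theta\le1$, lie in $\M$ and satisfy $|M-M'|\le2\varrho|N|$. Denote by a dot the $\theta$-derivative of a quantity attached to $N$. From $\dot\Theta=-\Theta\dot\Sigma\Theta$ and $\dot c_N/c_N=-\frac12\operatorname{tr}(\Theta\dot\Sigma)$ we obtain
\[
|u^\top\dot\Theta v|\le C\varrho|\Pi u||\Pi v|/|N|,\qquad|\dot p|+|\dot c_N/c_N|\le C\varrho,\qquad|\dot r|\le C\varrho|N|.
\]
So the derivatives of $\lambda_N$, $\alpha_N\lambda_N$ and $\beta_N\lambda_N$ are bounded in absolute value by $C\varrho T_N^6\lambda_N$. Integrate over $D_K$ and $\theta$, and use \eqref{mom}.
\end{proof}

Let $\M_n$ be the set of $M\in\M$ for which $R=\one\one^\top-M/L$ is a correlation matrix. For $M\in\M_n$, let $\nu_{n,M}$ be $n$ times the law of $\xi=(n\bar\Phi(X_j))_j$, where $X\sim N(0,R)$. Its margins are Lebesgue measure on $(0,n)$.

\begin{lemma}\label{le2}
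For large $n$, all $M\in\M_n$ and $1\le K\le L^{1/3}$,
\[
\Big|\nu_{n,M}-\Lambda_M-\eps\Lambda_M^{(1)}-\frac1{2L}\Lambda_M^{(2)}\Big|(D_K)\le C\eps^2K^2 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le2}]
The left side vanishes for $M=0$, so let $M\ne0$. Define $b$ by $\bar\Phi(b)=1/n$, and put $h=b^{-2}$ and $s=b^2/(2L)$. The Mills ratio expansion $\bar\Phi(z)/\phi(z)=z^{-1}(1-z^{-2}+O(z^{-4}))$ gives
\begin{equation}\label{bs}
n\phi(b)/b=1+h+O(h^2),\qquad s=1-\eps+O(\eps^2),\qquad h=1/(2L)+O(\eps^2).
\end{equation}
Let $q(\tau)=b(b-z)$, where $z=\bar\Phi^{-1}(e^\tau/n)$. Then $q(0)=0$ and, as long as $|q|\le b$,
\[
q'=b\bar\Phi(z)/\phi(z)=1+h(q-1)+O(h^2(1+q^2)).
\]
For $|\tau|\le L^{1/4}$ it follows successively that $1/2\le q'\le2$, that $q(\tau)=\tau+O(h(1+\tau^2))$, and that
\begin{equation}\label{qprime}
q'(\tau)=1+h(\tau-1)+O(h^2(1+\tau^2)).
\end{equation}
The vector $Q=(q(\log\xi_j))_j=b(b\one-X)$ is normal, with mean $b^2\one$ and covariance $b^2\one\one^\top-2sM$.

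\emph{The region $T\le L^{1/4}$.} If this region is nonempty, then $|M|\le L^{1/4}$ and $v:=b^2-sr>0$. Since $2Mp=r\one$, the variables $\Pi Q\sim N(0,s\Sigma)$ and $p^\top Q\sim N(b^2,v)$ are independent. The linear map $Q\mapsto(\Pi Q,p^\top Q)$ has Jacobian $d^{-1/2}$. Multiplying the two densities and completing the square, we find that $\nu_{n,M}$ has the density
\begin{equation}\label{dens}
\lambda_{sM}(\mathbf q)\cdot\frac{n\phi(b)}{\sqrt v}\cdot\exp\Big(-\frac{(p^\top\mathbf q-sr)^2}{2v}\Big)\cdot\prod_{j=1}^dq'(t_j),\qquad\mathbf q=(q(t_j))_j,
\end{equation}
in the coordinates $t$. Integrating \eqref{qprime} from $0$ to $t_j$, and from $t_j$ to $t_l$, gives
\[
\mathbf q=t+hg+O(h^2T^3),\qquad\Pi\mathbf q=\Pi t+h\Pi g+O(h^2T^2|\Pi t|).
\]
By \eqref{size}, $\mathbf q^\top\Theta\mathbf q=t^\top\Theta t+2hg^\top\Theta t+O(h^2T^4)$, however small $|M|$ is. Replacing $M$ by $sM$ changes $(\Theta,p,r,c_M)$ into $(\Theta/s,p,sr,s^{-(d-1)/2}c_M)$. So by \eqref{bs}, the logarithms of the four factors in \eqref{dens} are, up to $O(\eps^2T^4)$,
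\[
\log\lambda_M(t)+\eps\alpha_M+hg^\top(p-\Theta t),\qquad h\big(1+\tfrac r2\big),\qquad-\tfrac h2(p^\top t-r)^2,\qquad h\sum_j(t_j-1).
\]
Since $\eps T^3\le1$, the density \eqref{dens} equals $\lambda_M\{1+\eps\alpha_M+\beta_M/(2L)+O(\eps^2T^6)\}$. By \eqref{mom}, this region contributes $O(\eps^2K^2)$.

\emph{The region $T>L^{1/4}$.} Here $T^3\le L^{-2}T^{11}$, so each $|\Lambda_M^{(k)}|$ contributes $O(K^2L^{-2})$ by \eqref{mom}. We prove the same bound for $\nu_{n,M}$.

Suppose first that $|M|>L^{1/8}$. If $\xi_j\le K$, then $X_j\ge\sqrt L$, and for $l\ne j$
\[
\P(X_l\ge X_j\mid X_j)\le\bar\Phi\big(X_j\sqrt{(1-R_{jl})/2}\big)\le e^{-m_{jl}/4}.
\]
Hence $\nu_{n,M}(D_K)\le d^2K\exp(-\kappa L^{1/8}/4)$, which suffices.

Suppose now that $|M|\le L^{1/8}$, and fix $j$. The set $\{x_j<L^{-2}\}$ has $\nu_{n,M}$-measure $L^{-2}$. If $L^{-2}\le\xi_j\le K$, then $|Q_j|\le4\log L$. Given such a $\xi_j$, the difference $Q_l-Q_j$ is normal with mean $2sm_{jl}(1-hQ_j)\in[0,4|M|]$ and variance at most $4|M|$. So, outside an event of conditional probability at most $2d\exp(-L^{1/4}/32)$, we have $|Q_l-Q_j|\le\sqrt{|M|}L^{1/8}$ for all $l$. In that case $|Q_l|\le2L^{3/16}$. As $q'\ge1/2$ on $[-L^{1/4},L^{1/4}]$, we then have $|\log\xi_l-\log\xi_j|\le2\sqrt{|M|}L^{1/8}$, and so $T\le CL^{3/16}<L^{1/4}$. Therefore
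\[
\nu_{n,M}\{x_j\le K,\ T>L^{1/4}\}\le L^{-2}+2dK\exp(-L^{1/4}/32).
\]
Summing over $j$ finishes the proof.
\end{proof}

The functions $F$ with $\|F\|<\infty$ form a Banach algebra under pointwise multiplication. Indeed, a product corresponds to the image of the product measure under $(x,x')\mapsto x\wedge x'$. The norm is a countable supremum of sums of absolute rectangular increments, so $\|\E F\|\le\E\|F\|$ for random $F$. The functions $I_z(y)=1\{y\le z\}$ have norm one and satisfy $I_zI_{z'}=I_{z\wedge z'}$. Write $\langle z\rangle=\max(1,z_1,\dots,z_d)$.

\begin{lemma}\label{le3}
Let $z\in(0,\infty)^d$. For a signed measure $\sigma$ we have $\|I_z\widehat\sigma\|\le2d\,|\sigma|(D_{\langle z\rangle})$. For a function $H$ with $a=\|I_zH\|<\infty$ we have
\[
\|I_z(e^H-1)\|\le ae^a,\qquad\|I_z(e^H-1-H)\|\le a^2e^a .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le3}]
Let $x^{(j)}$ have $j$th coordinate $x_j$ and all other coordinates $\infty$. Then
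\begin{equation}\label{ident}
I_z(y)\big(\#\{j:x_j<y_j\}-1\big)_+=I_{z\wedge x}(y)+(d-1)I_z(y)-\sum_{j=1}^dI_{z\wedge x^{(j)}}(y).
\end{equation}
The right side has norm at most $2d$. The left side vanishes for all $y$ unless $x\in D_{\langle z\rangle}$. This proves the first claim. The others follow from the exponential series, since $I_zH^k=(I_zH)^k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Put $\xi_{ni}=n(\one-U_{ni})$ and $Z_n=\min_i\xi_{ni}$, so that $G_n=\E I_{Z_n}$. Let $V$ be the componentwise minimum of a Poisson process with intensity $\Lambda_\mu$, so that $G_\mu=\E I_V$. Given the past, each coordinate of $\xi_{ni}$ is uniform on $(0,n)$, and $\Lambda_\mu$ has Lebesgue margins. Hence
\begin{equation}\label{tail}
\P(\langle Z_n\rangle>u)\le de^{-u},\qquad\P(\langle V\rangle>u)\le de^{-u},\qquad u\ge1 .
\end{equation}
Lemmas \ref{le1} and \ref{le3} give $\|I_zA_\mu\|+\|I_zB_\mu\|\le C\langle z\rangle^2$, and so $\|G_\mu A_\mu\|+\|G_\mu B_\mu\|\le C$. Thus the left side of \eqref{main} is bounded, and we may take $n$ large. It suffices to bound it by
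\begin{equation}\label{goal}
C\{\eps^2+\eta+\P(W(\mu_n,\mu)\ge\eta)\}
\end{equation}
for $0<\eta\le\eta_0$, where $\eta_0=\eta_0(d,\kappa)$ is chosen below. Set $K=L^{1/3}$, $I=I_{K\one}$ and $F=\eps A_\mu+B_\mu/(2L)$.

\emph{Step 1: truncation.} We have $\|I_zF\|\le C\eps\langle z\rangle^2$ and $\eps K^2\le1$. By \eqref{tail},
\[
\|G_n-IG_n\|+\|G_\mu(1+F)-IG_\mu(1+F)\|\le CK^2e^{-K}\le C\eps^2 .
\]
Lemma \ref{le3} with $z=V\wedge K\one$ gives $\|IG_\mu(e^F-1-F)\|\le C\eps^2\E\langle V\rangle^4\le C\eps^2$. It remains to estimate $\|IG_\mu e^F-IG_n\|$.

\emph{Step 2: the case where $W(\mu_n,\mu)<\eta$ almost surely.} For $y\le K\one$ let
\[
S_i(y)=\P(\xi_{ni}\ge y\mid\F_{n,i-1})\ge1-dK/n>0 .
\]
The partial products of $1\{\xi_{ni}\ge y\}/S_i(y)$ form a martingale of mean one. With $Z=Z_n\wedge K\one$, this gives the exact identity
\begin{equation}\label{mart}
IG_\mu e^F-IG_n=\E\big[I_Z(e^H-1)\big],\qquad H=\log G_\mu+F-\sum_{i=1}^n\log S_i .
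\end{equation}
Since the margins are Lebesgue measure,
\[
\log G_\mu(y)=-\sum_jy_j+\widehat\Lambda_\mu(y),\qquad n(1-S_i(y))=\sum_jy_j-\widehat\nu_{n,M_{ni}}(y).
\]
The marginal terms cancel in $H$, and we are left with
\[
H=\widehat\sigma+\sum_{i=1}^n\sum_{k\ge2}\frac{(1-S_i)^k}{k},\qquad
\sigma=\Lambda_\mu+\eps\Lambda^{(1)}_\mu+\frac{\Lambda^{(2)}_\mu}{2L}-\frac1n\sum_{i=1}^n\nu_{n,M_{ni}} .
\]
The function $I(1-S_i)$ is the conditional mean of $I-I_{K\one\wedge\xi_{ni}}$, so its norm is at most $2dK/n$. The double sum, multiplied by $I_Z$, therefore has norm at most $CK^2/n\le C\eps^2$.

Put $Y=\langle Z\rangle\le K$. Homogeneity and \eqref{lip} give
\[
|\Lambda_\mu-\Lambda_{\mu_n}|(D_Y)=Y|\Lambda_\mu-\Lambda_{\mu_n}|(D_1)\le C\eta Y .
\]
For $k=1,2$, \eqref{lip} gives $\eps|\Lambda^{(k)}_\mu-\Lambda^{(k)}_{\mu_n}|(D_Y)\le C\eps\eta Y^2\le C\eta Y$. Together with Lemmas \ref{le2} and \ref{le3}, these bounds show that, almost surely,
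\[
\|I_ZH\|\le C_1(\eta Y+\eps^2Y^2),
\]
where $C_1$ does not depend on $\eta$. Take $\eta_0=1/(2C_1)$. By \eqref{mart}, Lemma \ref{le3} and \eqref{tail},
\[
\|IG_\mu e^F-IG_n\|\le C(\eta+\eps^2)\,\E\big[Y^2e^{Y/2}\big]\le C(\eta+\eps^2).
\]

\emph{Step 3: the general case.} Give $\M_n$ its usual topology, except that $0$ is made an isolated point. On this separable space $\varrho(M,M')$ is continuous in $M$, uniformly over $M'\in\M$. So the set
\[
\mathcal O=\Big\{(M_1,\dots,M_n)\in\M_n^n:\ W\Big(\frac1n\sum_i\delta_{M_i},\mu\Big)<\eta\Big\}
\]
is open. If it is empty, then $\P(W(\mu_n,\mu)\ge\eta)=1$ and there is nothing to prove. Otherwise, call a string $(M_1,\dots,M_i)$, $0\le i\le n$, extendable if it is an initial segment of an element of $\mathcal O$. By openness, the remaining entries can be taken from a fixed countable dense set. Taking the first such extension in a fixed enumeration makes it a measurable function of the string.

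Let $\tau$ be the first $i$ for which $(M_{n1},\dots,M_{ni})$ is not extendable, with $\tau=\infty$ if there is none. Then $\{\tau\le i\}\in\F_{n,i-1}$ and $\{\tau\le n\}=\{W(\mu_n,\mu)\ge\eta\}$. For $i\ge\tau$, replace $M_{ni}$ by the $i$th entry of the chosen extension of $(M_{n1},\dots,M_{n,\tau-1})$. Redraw $U_{ni}$ from the corresponding copula, using fresh independent randomness that is added to the filtration at time $i$. The new array is predictable and satisfies the hypothesis of Step 2. It agrees with the old one on $\{\tau=\infty\}$, so $G_n$ changes in norm by at most $2\P(\tau\le n)$. This gives the bound \eqref{goal}.

\emph{Step 4: the formulas for $d=2$.} Here $p=\one/2$, $r=m$ and $t^\top\Theta t=(t_1-t_2)^2/(4m)$. Splitting $\{x\not\ge y\}$ according to which ratio $x_j/y_j$ is smaller, and using \eqref{cond}, gives $\Lambda_m\{x\not\ge y\}=\ell(y_1,y_2;m)$. Direct substitution shows that $\psi:=\psi_m(e^{t_1},e^{t_2})=2m\lambda_m$ and
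\[
\alpha_m=\frac{1+m}2-\frac{(t_1-t_2)^2}{8m},\qquad\beta_m=(t_1+t_2-m-2)\alpha_m+2m .
\]
Differentiating in $t$, we get $(\partial_1+\partial_2)\psi=\psi$ and $\partial_1\partial_2\psi=\alpha_m\lambda_m$. Hence $\partial_1\partial_2[(t_1+t_2-m-2)\psi]=\beta_m\lambda_m$. Integrate the last two identities over $t_1<\log x$, $t_2<\log y$. There are no terms at $-\infty$, because $\psi\le Ce^{(t_1+t_2)/2}$. This proves \eqref{AB}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Let $\mu$ be the law of $m$ under Lebesgue measure, so that $G=G_\mu$.

(i) Riemann integrability gives $\Delta_n\to0$ and $A_{\mu_n}\to A_\mu$ at $(x,y)$. Since $G_{\mu_n}=Ge^{\Delta_n}$, Theorem \ref{th1} applied with $\mu_n$ yields
\[
G_n-G=G\{(1+o(1))\Delta_n+\eps A_\mu+o(\eps)\},
\]
which proves the equivalence. Put $\zeta_n=\int_0^1|m(\lceil ns\rceil/n)-m(s)|\,ds$. If $m$ has bounded variation, then $\zeta_n=O(1/n)$. By \eqref{psi}, $\ell$ is H\"older continuous of order $1/2$ in $m$, so $\Delta_n=O(\zeta_n^{1/2})=o(\eps)$.

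(ii) The coupling $(m(\lceil ns\rceil/n),m(s))$ gives $\eta_n(\mu)\le\zeta_n/\inf m$. Since $\zeta_n\le\omega(1/n)$, this is $o(\eps)$ under either hypothesis. Now apply \eqref{main}.

(iii) Let $n_k=2^{2^k}$ and
\[
m(s)=1+\sum_{j\ge1}j2^{-j}\sin^2(\pi n_js).
\]
Let $m_k$ be the same expression with only the terms $j<k$. It has Lipschitz constant at most $2\pi\sqrt{n_k}$, and $0\le m-m_k\le Ck2^{-k}$. So for large $k$ and $1/n_{k+1}<h\le1/n_k$ we have $\omega(h)\le Ck2^{-k}\le C\omega_0(h)$. On the other hand, $m(i/n_k)=m_k(i/n_k)$ for all $i$. With $c=\min_{1\le u\le3}\partial_u\ell(x,y;u)>0$,
\[
\Delta_{n_k}=\int_0^1\big[\ell(x,y;m(s))-\ell(x,y;m_k(s))\big]ds+O(n_k^{-1/2})\ge\tfrac c2\,k2^{-k}+O(n_k^{-1/2}).
\]
As $\varepsilon_{n_k}$ has order $k2^{-k}$, the condition in (i) fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
For a deterministic array, Theorem \ref{th1} and the homogeneity of $\ell$ and $\psi$ give
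\[
e^{-1}\log G_n(e,e)-\log G_n(1,1)=\frac1L\int\psi_u(1,1)\,\mu_n(du)+O(\eps^2).
\]
Suppose that $\sup|G_n-G|=o(1/L)$ along a subsequence. Then the left side is $o(1/L)$, so the $\mu_n$-mass of each compact subset of $(0,\infty)$ tends to zero. Also $G_{\mu_n}\to G$. Hence $\ell(x,y;m)=a\max(x,y)+(1-a)(x+y)$ for some $a\in[0,1]$. Smoothness forces $a=0$, which contradicts $\ell(1,1;m)<2$. This proves the lower bound.

For the constructions, let $\chi:(0,\infty)^2\to[0,1]$ be smooth with compact support, and set
\[
f=\frac{\partial_x\partial_y[\chi\,G^{1/2}\log(xy)]}{\partial_x\partial_yG^{1/2}} .
\]
The denominator is positive and continuous, so $f$ is continuous with compact support. Let $n'=\lfloor n/2\rfloor$ and $Z'=\min_{i\le n'}\xi_{ni}$. For large $n$, take $m_{ni}=m$ for $i\le n'$, and
\[
m_{ni}=m(1+\theta_n),\qquad\theta_n=\frac{\log(4\pi L)-m-2+f(Z')}{L},\qquad i>n' .
\]
Let $S(z;u)$ be the probability that $\xi\ge z$ under the parameter $u$, and write $S=S(z;m)$. For $z=(x,y)$ with $\langle z\rangle\le L^{1/3}$, Lemmas \ref{le1} and \ref{le2} together with \eqref{psi} and \eqref{AB} give
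\[
n\log S(z;m(1+\theta_n))=n\log S-\theta_n\psi_m(z)+O(\eps^2\langle z\rangle^2).
\]
Note that $\psi_m(z)\le C\langle z\rangle$ and $\eps^2\langle z\rangle^2=o(1/L)$. Conditioning on the first $n'$ observations, we obtain
\[
G_n(z)=S^n-\tfrac12\psi_m(z)S^{n-n'}\E[\theta_n;Z'\ge z]+o(1/L).
\]
Expand $S^n$ by Theorem \ref{th1}. The terms containing $\log(4\pi L)-m-2$ cancel, and
\[
2L(G_n-G)(z)=\psi_m(z)\big\{G(z)\log(xy)-S^{n-n'}\E[f(Z');Z'\ge z]\big\}+o(1)
\]
uniformly in this range of $z$. Outside it, $G_n$ and $G$ are at most $\exp(-L^{1/3})$.

The vector $Z'$ converges weakly to the law with continuous survival function $G^{1/2}$. So $\E[f(Z');Z'\ge z]\to\chi G^{1/2}\log(xy)$ uniformly, and both sides vanish outside a fixed bounded set. Since $S^{n-n'}\to G^{1/2}$ uniformly, we conclude that
\[
2L(G_n-G)\to(1-\chi)\,G\psi_m\log(xy)\qquad\text{uniformly on }(0,\infty)^2 .
\]
For $\chi=0$ the array is deterministic, which completes (i). Moreover, $G\psi_m|\log(xy)|\le C\sqrt{xy}\,|\log(xy)|e^{-\max(x,y)}$ is arbitrarily small outside large compact subsets of $(0,\infty)^2$. So the limit can be made uniformly as small as we wish by the choice of $\chi$. Letting $\chi$ vary slowly enough with $n$ proves (ii).
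\end{proof}

For the last two theorems, fix $x,y>0$, put $w=\log(x/y)$, and let $J_n(m)=\nu_{n,m}((0,x)\times(0,y))$. For a deterministic array,
\begin{equation}\label{prod}
G_n(x,y)=\prod_{i=1}^n\Big(1-\frac{x+y-J_n(m_{ni})}n\Big)=\exp\Big(-x-y+\frac1n\sum_{i=1}^nJ_n(m_{ni})+O\Big(\frac1n\Big)\Big).
\end{equation}

\begin{lemma}\label{le4}
There are numbers $c_n\to\sqrt{xy}$, $b_n^2=2L-\log L+O(1)$ and $w_n=w+O(1/L)$, with $w_n=0$ if $x=y$, such that for large $n$ and $0\le m\le2L$,
\[
J_n(m)=\int_{m^*}^\infty k_n(\tau)\,d\tau=\min(x,y)-\int_0^{m^*}k_n(\tau)\,d\tau,
\]
where
\[
m^*=\frac{b_n^2\,m}{2L-m},\qquad k_n(\tau)=\frac{c_n\exp(-\tau/2-w_n^2/(8\tau))}{\sqrt{2\pi\tau}\,(1+\tau/b_n^2)} .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le4}]
Let $u=\bar\Phi^{-1}(x/n)$ and $v=\bar\Phi^{-1}(y/n)$. For a standard normal pair with correlation $\rho$, the identity of Plackett (1954) states that
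\[
\partial_\rho\P(X_1>u,X_2>v)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(u+v)^2}{4(1+\rho)}-\frac{(u-v)^2}{4(1-\rho)}\Big).
\]
The probability equals $0$ at $\rho=-1$ and $\min(x,y)/n$ at $\rho=1$. Put $b_n=(u+v)/2$ and substitute $\tau=b_n^2(1-\rho)/(1+\rho)$. This gives both formulas, with $c_n=n\sqrt{\phi(u)\phi(v)}/b_n$ and $w_n=(v^2-u^2)/2=\log(\phi(u)/\phi(v))$. The estimates follow from $n\phi(u)=xu(1+O(1/L))$ and $n\phi(v)=yv(1+O(1/L))$. These show that $u^2$ and $v^2$ are $2L-\log L+O(1)$, and hence that $u/v=1+O(1/L)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}]
Let $m\to\infty$ with $m=O(\sqrt L)$. Substituting $\tau=m^*+\theta$ in Lemma \ref{le4} and using dominated convergence, we get
\begin{equation}\label{large}
J_n(m)\sim\sqrt{\frac{2xy}{\pi m}}\,e^{-m^*/2},\qquad m^*=m+\frac{m^2}{2L}+o(1).
\end{equation}
Choose $a_n=o(\sqrt L)$ with $a_n/\log(1/\gamma_n)\to\infty$. As \eqref{large} holds along every such sequence $m$, we have $J_n(m_{ni})\sim\sqrt{2xy/\pi}\,m_{ni}^{-1/2}e^{-m_{ni}/2}$ uniformly over the indices with $m_{ni}\le a_n$. Both sides decrease in $m_{ni}$, so for the other indices they are $O(e^{-a_n/2})=o(\gamma_n)$. Hence $n^{-1}\sum_iJ_n(m_{ni})\sim\sqrt{2xy/\pi}\,\gamma_n$. Since $\gamma_n\to0$ and $n\gamma_n\to\infty$, the first claim follows from \eqref{prod}. For $m=c\sqrt L$ we still have $n\gamma_n\to\infty$, and $m^*-m\to c^2/2$ in \eqref{large}. This gives the second claim.
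\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th5}]
(i) Let $m\to0$ with $m>0$. Substituting $1/\tau=1/m^*+\theta$ in Lemma \ref{le4} and using dominated convergence, we get
\begin{equation}\label{small}
\min(x,y)-J_n(m)\sim\frac{8\sqrt{xy}\,m^{3/2}}{\sqrt{2\pi}\,w^2}\,e^{-w_n^2/(8m^*)},\qquad
\frac{w_n^2}{m^*}=\frac{w^2}m\Big(1+\frac{\log L+O(1)}{2L}\Big).
\end{equation}
Choose $a_n$ with $a_nL/\log L\to\infty$ and $a_n\log(1/\gamma_n)\to0$. Uniformly over the indices with $m_{ni}\ge a_n$, we may replace $w_n^2/m^*$ by $w^2/m$ in the first relation. For the other indices, monotonicity shows that $\min(x,y)-J_n(m_{ni})$ and $m_{ni}^{3/2}e^{-w^2/(8m_{ni})}$ are both $O(e^{-w^2/(8a_n)})=o(\gamma_n)$. Since $\gamma_n\to0$ and $n\gamma_n\to\infty$, the limit follows from \eqref{prod}. For $m=c\log L/L$ we still have $n\gamma_n\to\infty$, and \eqref{small} gives the extra factor $e^{-w^2/(16c)}$.

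(ii) Now $w_n=0$, and Lemma \ref{le4} gives $x-J_n(m_{ni})=(1+o(1))\,x\sqrt{2m_{ni}/\pi}$ uniformly in $i$. The product in \eqref{prod} equals
\[
\Big(1-\frac xn\Big)^n\prod_{i=1}^n\Big(1-\frac{x-J_n(m_{ni})}{n-x}\Big)
=\exp\Big(-x-(1+o(1))\Big[\frac{x^2}{2n}+x\sqrt{\frac2\pi}\,\frac1n\sum_{i=1}^n\sqrt{m_{ni}}\Big]\Big),
\]
and the claim follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Br} Brown, T.C. (1983). Some Poisson approximations using compensators. \emph{Ann. Probab.} 11, 726--744.
\bibitem{dHP} de Haan, L. and Peng, L. (1997). Rates of convergence for bivariate extremes. \emph{J. Multivariate Anal.} 61, 195--230.
\bibitem{EKS} Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. \emph{Bernoulli} 21, 38--61.
\bibitem{En} Engle, R. (2002). Dynamic conditional correlation. \emph{J. Bus. Econom. Statist.} 20, 339--350.
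\bibitem{FPR} Falk, M., Padoan, S.A. and Rizzelli, S. (2020). Strong convergence of multivariate maxima. arXiv:1903.10596.
\bibitem{FR} Frick, M. and Reiss, R.-D. (2013). Expansions and penultimate distributions of maxima of bivariate normal random vectors. \emph{Statist. Probab. Lett.} 83, 2563--2568.
\bibitem{HPW} Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler--Reiss model. \emph{Methodol. Comput. Appl. Probab.} 18; arXiv:1402.5608.
\bibitem{HES} Hentschel, M., Engelke, S. and Segers, J. (2025). Statistical inference for H\"usler--Reiss graphical models through matrix completions. \emph{J. Amer. Statist. Assoc.} 120.
\bibitem{HR} H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
\bibitem{LPPZ} Liao, X., Peng, L., Peng, Z. and Zheng, Y. (2016). Dynamic bivariate normal copula. \emph{Sci. China Math.} 59; arXiv:1505.03762.
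\bibitem{LP1} Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the H\"usler--Reiss distribution. \emph{Stat. Interface} 7.
\bibitem{LP2} Liao, X. and Peng, Z. (2015). Asymptotics and statistical inferences on independent and non-identically distributed bivariate Gaussian triangular arrays. arXiv:1505.03431.
\bibitem{LC} Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10, 1181--1197.
\bibitem{Pa} Patton, A.J. (2006). Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47, 527--556.
\bibitem{Pl} Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\bibitem{Si} Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.
\bibitem{WLPref} Wang, R., Liao, X. and Peng, Z. (2017). Second-order expansions for maxima of dynamic bivariate normal copulas. arXiv:1702.01234.
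\end{thebibliography}

\end{document}
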